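# Rate Loss under a Delay Constraint in Noise-Free Half-Duplex Relay Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bit stream is to be sent with zero error through a noise-free cascade of $m$ half-duplex relays, and each bit is due $D$ slots after it arrives. We show that for $D\ge m$ every code falls short of the unconstrained capacity by at least a constant times $1/(m^2(D-m+1)^2)$. We construct codes whose loss is at most a constant times $1/(m^2D^2)$, provided that $D$ exceeds a constant times $m\log^4(2m)$. The constants depend only on the alphabet size, and memory and computation at the nodes are unrestricted. No positive rate is possible for $D<m$, so the order of the loss is determined jointly in $m$ and $D$, except for delays within a polylogarithmic factor of the minimum. The known block timing codes lose at least a constant times $(m/D)\log(2D/m)$.

## I. Introduction

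A half-duplex relay can convey information by choosing when to transmit. This paper asks how much of that gain survives when the data has a deadline.

Kramer [4] pointed out the gain, and codes for a closely related channel appear in [3]. Lutz, Hausl and Kötter found the capacity $C_m$ of a noise-free cascade of $m$ relays, first for ternary links [1] and then for all alphabet sizes [2]. A second source is treated in [5]. Kschischang and Lutz [6] showed that symbol forwarding attains the limit $C_\infty$ of $C_m$. We call $C_m-C_\infty$ the *timing gain*. It has order $m^{-2}$ (Lemma 1).

The codes of [1], [2] collect the timing gain by decoding a long block at every hop. They need a delay of order at least $m^3\log m$ before they overtake forwarding (Example 2). We know of no earlier converse that quantifies the cost of a deadline in this model. Work on multi-hop streaming [7] and information velocity [8] concerns delay caused by channel noise.

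We prove that the optimal loss at delay $D$ has order $1/(m^2D^2)$ once $D$ exceeds a constant times $m\log^4(2m)$. In this range a deadline costs a fraction of order $D^{-2}$ of the timing gain, however long the cascade is. The code uses blocks of logarithmic length. The number of transmissions in a block depends on the data, and these numbers are coupled along the cascade so that their fluctuations nearly cancel in every queue. A controller working on all spatial scales removes the remainder.

Inverse-square costs of confinement are familiar from power–delay tradeoffs [9], fronts with a cutoff [10] and the pursuit of Brownian motion [11]. Lemma 2 is a martingale version of the last of these. We also borrow the spill technique of [12], unbalanced Haar functions [13], and the idea of Doob's conditioning transform.

*Notation:* Logarithms have base 2. The binary entropy and divergence are $H_b$ and $d(\cdot\|\cdot)$. The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide constants that depend only on the alphabet parameter $q$.

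## II. Network Model

Node $0$ is the source, nodes $1,\dots,m$ are relays, and node $m+1$ is the sink. In slot $t$, node $i$ sends $X_i(t)\in\{0,\dots,q-1,\mathrm N\}$, where $q\ge1$. The symbol N is silence, and any other symbol is a *pulse*. The sink is always silent. Node $i\ge1$ observes
$$Y_i(t)=\begin{cases}X_{i-1}(t),&X_i(t)=\mathrm N,\\ X_i(t),&\text{otherwise.}\end{cases}$$
The ternary model of [1] is the case $q=2$. By [1], [2],
$$C_m=\max_{p(x_0,\dots,x_m)}\ \min_{0\le i\le m}H(Y_{i+1}|X_{i+1}),\qquad C_\infty=\log\frac{1+\sqrt{1+4q}}2.\tag{1}$$

In a *code of rate $R$ and delay $D$*, the symbol $X_0(t)$ is a function of the first $\lfloor Rt\rfloor$ bits of an infinite stream. A relay symbol $X_i(t)$ is any function of $Y_i(1),\dots,Y_i(t-1)$. For every stream and every $t$, the sink's observations up to slot $t+D$ must determine the first $\lfloor Rt\rfloor$ bits. Let $C_m(D)$ be the supremum of the rates of such codes. Each relay adds at least one slot of delay, so $C_m(D)=0$ for $D<m$.

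An *$a$-symbol* equals N with probability $1-a$ and each pulse with probability $a/q$. Put
$$g(a)=H_b(a)+a\log q,\qquad \theta(a)=\log\frac{q(1-a)}a,\qquad \beta(a)=-\log(1-a).$$
Then $g'=\theta$ and $g=\beta+a\theta$. For $F$ independent $a$-symbols, a given word with $k$ pulses has probability $2^{-\theta(a)k-\beta(a)F}$.

## III. Coding Theorems

We first describe an optimal input in (1). Link $i$ joins nodes $i$ and $i+1$. Its distance from the ends is measured by $r_i=1+\min(i,m-i)$.

**Lemma 1.** There are numbers $\frac q{q+1}=a_0>a_1>\dots>a_m>0$ such that, with $p_{m+1}=0$, $p_i=a_i(1-p_{i+1})$, $\theta_i=\theta(a_i)$ and $\beta_i=\beta(a_i)$,
$$\theta_ip_i+\beta_i(1-p_{i+1})=C_m,\qquad 0\le i\le m.\tag{2}$$
Let $(\lambda_0,\dots,\lambda_m)$ be the probability vector with $\lambda_i\theta_i=\lambda_{i-1}\beta_{i-1}=:\mu_i$ for $1\le i\le m$. Then
$$a_i\asymp1,\qquad \lambda_i\asymp r_i^2/m^3,\qquad C_m-C_\infty\asymp m^{-2}.$$
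Moreover $\theta_0=0$, while $\theta_i\asymp1$ and $a_{i-1}-a_i\asymp r_i^{-2}$ for $i\ge1$.

*Proof:* See the Appendix.

For $L\in\mathbb R^{m+1}$ write $\langle L\rangle=\sum_i\lambda_iL_i$. For $u\in\mathbb R^m$, with $u_0=u_{m+1}=0$, define
$$(\mathsf Gu)_i=\theta_iu_i-\beta_iu_{i+1}=(\mu_iu_i-\mu_{i+1}u_{i+1})/\lambda_i,\qquad 0\le i\le m.$$
This map converts surplus pulses at the relays into surplus information on the links. By telescoping, it is a bijection onto $\{L:\langle L\rangle=0\}$, with
$$(\mathsf G^{-1}L)_j=\frac1{\mu_j}\sum_{i\ge j}\lambda_iL_i=-\frac1{\mu_j}\sum_{i<j}\lambda_iL_i.\tag{3}$$

**Theorem 1.** For every $q\ge1$ there is $\kappa_1>0$ such that, for all $D\ge m\ge1$,
$$C_m-C_m(D)\ge\frac{\kappa_1}{m^2(D-m+1)^2}.$$

*Proof:* See the Appendix.

**Example 1 (Forwarding, $q=2$).** Let the source parse its stream into the words $0,10,11$ and send them, one slot late, as $\mathrm N,0\mathrm N,1\mathrm N$. No two pulses are adjacent, so the relays can forward symbols as in [6]. The rate is $1=C_\infty$ and the delay is $m+1$. By Lemma 1, Theorem 1 has the right order at this delay.

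**Theorem 2.** For every $q\ge1$ there are $\kappa_2,\kappa_3$ such that, for all $m\ge1$ and $D\ge\kappa_3\,m\log^4(2m)$,
$$C_m-C_m(D)\le\frac{\kappa_2}{m^2D^2}.$$

*Proof:* Section IV constructs the code.

**Remark 1.** In the range of Theorem 2, the two theorems and Lemma 1 give
$$C_m-C_m(D)\asymp\frac1{m^2D^2},\qquad \frac{C_m-C_m(D)}{C_m-C_\infty}\asymp\frac1{D^2}.$$
By Theorem 1, the threshold in Theorem 2 cannot be lowered to $(1+o(1))m$. We do not determine the order of the loss between bounded $D-m$ and that threshold.

**Example 2 (Block timing codes).** In [1], [2], relay $i$ sends a fixed number $n_i$ of pulses per block of length $n$, and $D\ge mn$. Link $i$ has $F_i=n-n_{i+1}$ usable slots. For $i\ge1$, the logarithm of its number of words is
$$\theta_in_i+\beta_iF_i+\log\Pr\{\mathrm{Bin}(F_i,a_i)=n_i\},$$
and for $i=0$ it is $\beta_0F_0$. A rate above $C_\infty/2$ forces $F_i\gtrsim n$, so the last term is at most a negative constant times $\log(2n)$. The other terms have $\lambda$-average $nC_m$. Hence the loss is $\gtrsim\log(2n)/n\gtrsim(m/D)\log(2D/m)$. These codes therefore exceed $C_\infty$ only if $D\gtrsim m^3\log m$.

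## IV. Coding Strategy

### A. A Random Schedule

Let $\ell=\lceil10\log D\rceil$, and let blocks have $n=K_1\ell$ slots. Fix $\Delta$ with
$$K_2\,m\ell^4\le\Delta\le D.\tag{4}$$
Here $K_1$, and then $K_2$, are sufficiently large integers depending on $q$. Let $T$ be a multiple of $2n$ with $m^2\Delta^3\le nT\le2m^2\Delta^3$. In particular, $T\le D^5$.

Data travels in packets. Node $i$ sends packet $b$ in block $b+i$, and relay $i$ uses $k_i(b)$ pulses for it. Meanwhile node $i+1$ sends packet $b-1$, so it listens in
$$F_i(b)=n-k_{i+1}(b-1)$$
slots. Here $k(0)=0$ and $k_{m+1}\equiv0$. A *schedule* is a sequence of vectors $k(1),\dots,k(T)$.

We draw a schedule as follows. Choose numbers $a_i'(b)$ as functions of $k(1),\dots,k(b-1)$. Draw one fresh uniform variable $U_b$. For every relay $i$, let $k_i(b)$ be the $U_b$-quantile of $\mathrm{Bin}(F_i(b),a_i'(b))$. Define
$$\iota_0(b)=\beta_0F_0(b),\qquad \iota_i(b)=\theta(a_i'(b))\,k_i(b)+\beta(a_i'(b))\,F_i(b)\quad(i\ge1),$$
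$$\Phi_i(b)=\sum_{b'\le b}\bigl(\iota_i(b')-nC_m\bigr).$$
Link $i$ will carry essentially $\iota_i(b)$ bits in packet $b$.

**Proposition 1.** The $a_i'(b)$ can be chosen so that, with probability at least $3/4$, the schedule is *good* in the following sense. For all $i$ and $b$,
$$P\bigl(k(b)\mid k(1),\dots,k(b-1)\bigr)\ge2^{-\ell},\qquad \iota_i(b)\ge10\ell,\tag{5}$$
and
$$\max_b|\Phi_0(b)|+\sum_{i=1}^m\max_b|\Phi_i(b)-\Phi_{i-1}(b)|\lesssim\Delta.\tag{6}$$

*Proof:* See the Appendix.

### B. Achievability in Theorem 2

The code is deterministic. The data selects the schedule, and every stream selects a good one.

*Codebook Construction:* For a schedule prefix $\pi$ of length $b$ and positive probability, put
$$\rho(\pi)=P(\text{good}\mid\pi)-\tfrac12+b2^{-\ell}\le1.$$
Call $\pi$ *admissible* if $\rho(\pi)\ge2^{-\ell}$. The empty prefix is admissible. Since $T2^{-\ell}\le1/4$, every admissible prefix extends to a good schedule. Conditional probabilities form a martingale, so for $b<T$,
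$$\sum_{k:\ \pi k\text{ admissible}}P(k|\pi)\rho(\pi k)\ \ge\ \sum_kP(k|\pi)\rho(\pi k)-2^{-\ell}=\rho(\pi).$$

Each packet has a *header* of $3\ell$ data bits. Given an admissible $\pi$, the last inequality lets us assign all header values to admissible continuations $k$, with $k$ receiving at most
$$\nu(k)=\bigl\lceil2^{3\ell}P(k|\pi)\rho(\pi k)/\rho(\pi)\bigr\rceil$$
of them. By (5), the number inside the ceiling is at least $2^\ell$.

On link $i\ge1$ there are $q^{k_i}\binom{F_i}{k_i}=2^{\iota_i}P(k_i|\pi)$ words of length $F_i$ with $k_i$ pulses. Link $0$ has $2^{\iota_0}$ words in all. Thus every header value assigned to $k$ can be given its own set of
$$A_i=\bigl\lfloor2^{\iota_i}P(k|\pi)/\nu(k)\bigr\rfloor$$
words on link $i$. These sets are disjoint, and their words have $k_i$ pulses when $i\ge1$. By (5),
$$\log A_i=\iota_i-3\ell-\log\frac{\rho(\pi k)}{\rho(\pi)}-O(2^{-\ell})\ge5\ell.\tag{7}$$

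After $T$ packets we insert one empty packet, consisting of silence, and restart from the empty prefix. These $T+1$ packets form a *period*.

*Encoding:* Batch $b$ consists of the bits arriving in the block before the source sends packet $b$. Unless that packet is empty, $3\ell$ of them form its header. The others join a first-in first-out queue at the source. Each relay also has such a queue. Headers are passed on without queueing.

To avoid rounding $\log A_i$ to an integer, node $i$ keeps a *spill* with $M\in[2^\ell,2^{\ell+1}]$ possible values, initially a dummy. For a nonempty packet it sets
$$A'=\lfloor A_i/M\rfloor,\qquad j_i(b)=\ell+\lceil\log A'\rceil.$$
It takes $j_i(b)$ bits from its queue, padding if necessary, and reads them as an integer $x$. It selects a word from the header's set to encode the old spill and $x\bmod A'$. The new spill is $\lfloor x/A'\rfloor$, and its range has size $M'=\lceil2^{j_i(b)}/A'\rceil\in[2^\ell,2^{\ell+1}]$. For an empty packet put $j_i(b)=0$.

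Node $i$ places its word in the listening slots of node $i+1$ and is silent elsewhere. It knows those slots, because everything downstream is determined by its own earlier transmissions.

We have $j_i(b)=\log A_i+\log(M'/M)-O(2^{-\ell})$. Together with (7), this telescopes within a period to
$$\sum_{b_1<b\le b_2}j_i(b)=(b_2-b_1)(nC_m-3\ell)+\Phi_i(b_2)-\Phi_i(b_1)+O(\ell).\tag{8}$$

*Decoding:* Given the earlier headers, the received word identifies the new header, the old spill and $x\bmod A'$. The queue bits of packet $b$ are therefore known once packet $b+2$ has been received, even if an empty packet intervenes.

Let $Q_i(b)$ count the queue bits that node $i$ has loaded up to packet $b$. Let $Q_{-1}(b)$ count the queue bits in the batches up to $b$. All these counts vanish for $b\le0$. Each node loads bits according to
$$Q_i(b)=\min\{Q_i(b-1)+j_i(b),\ Q_{i-1}(b-2)\}.\tag{9}$$
The headers determine these numbers, so each receiver can remove the padding. No errors occur.

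*Achievability:* Unroll (9) from $Q_m(b)$, always following a term that attains the minimum. This gives $b_0\in[0,b]$ and a nondecreasing sequence of links $i(b')$ with
$$Q_m(b)\ge Q_{-1}(b_0)+\sum_{b_0<b'\le b}j_{i(b')}(b')-O(mn).$$
The last term accounts for at most $2(m+1)$ skipped packets, each with $j_i\lesssim n$.

Apply (8) to each stretch on which the link and the period are constant. A change from link $i-1$ to link $i$ contributes one value of $\Phi_{i-1}-\Phi_i$, and it occurs at most once for each $i$. By (6), each period met by the sum contributes a total error $O(\Delta)$. Hence
$$Q_m(b)\ge Q_{-1}(b_0)+(b-b_0)\bigl(nC_m-3\ell-O(\Delta/T)\bigr)-O(\Delta).$$
The arrivals satisfy
$$Q_{-1}(b)-Q_{-1}(b_0)\le(b-b_0)(nR-3\ell+3\ell/T)+O(\ell).$$

Take $R=C_m-K\Delta/(nT)$ with a sufficiently large constant $K$. Then $C_m-R\lesssim1/(m^2\Delta^2)$, and $Q_m(b)\ge Q_{-1}(b)-O(\Delta)$ for every $b$ and every stream. Each batch adds $\gtrsim n$ bits to the source queue. So relay $m$ loads every bit within $O(\Delta/n)$ packets of its batch, and the delay is $O(\Delta+mn)=O(\Delta)$ slots.

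Finally, choose $\Delta=D/K_3$ with $K_3$ so large that this delay is at most $D$. Condition (4) then holds for $D\ge\kappa_3m\log^4(2m)$ if $\kappa_3$ is large enough. ∎

## V. Appendix

### Proof of Lemma 1

Put $\bar a=q/(q+1)$ and $a_*=1-2^{-C_\infty}<\bar a$. Then $\theta(a_*)=\beta(a_*)=C_\infty$, so $(1+a)C_\infty-g(a)=d(a\|a_*)$. For $C\ge C_\infty$, define $a_m,\dots,a_0\in(0,\bar a]$, as far as possible, by
$$g(a_m)=C,\qquad \frac1{g(a_{i-1})}=\frac1C-\frac{a_i}{g(a_i)}.$$
With $\eta=1/C_\infty-1/C$, this gives
$$\delta_i:=\frac1{g(a_i)}-\frac1{g(a_{i-1})}=\eta+\frac{d(a_i\|a_*)}{C_\infty g(a_i)}.\tag{10}$$

Both $g(a)$ and $a/g(a)$ increase, so each $a_i$ increases continuously with $C$. At $C=C_\infty$, induction gives $a_i<a_*$ for all $i$. For $C>C_\infty$, (10) gives $a_{i-1}>a_i$. We can therefore raise $C$ until $a_0=\bar a$. Then $p_i=Ca_i/g(a_i)$ and $(1-p_{i+1})g(a_i)=C$.

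Let node $i$ send an $a_i$-symbol when node $i+1$ is silent, and be silent otherwise. All entropies in (1) then equal $C$. For any input with pulse probabilities $p_i'$,
$$H(Y_{i+1}|X_{i+1})\le\theta_ip_i'+\beta_i(1-p_{i+1}')=C+(\mathsf G(p'-p))_i,$$
and the right side has $\lambda$-average $C$. Thus $C=C_m$, which proves (2).

Since $g(a_m)\ge C_\infty$, all $a_i\asymp1$. Writing $x_i=a_i-a_*$, we get $\delta_i\asymp\eta+x_i^2$. Equation (10) for $i=1$ keeps $a_1$ away from $\bar a$. Hence $\theta_i\asymp1$ and $a_{i-1}-a_i\asymp\delta_i$ for $i\ge1$.

The function $(p,p')\mapsto(1-p')g(p/(1-p'))$ is concave. At $(p_i,p_{i+1})$ it has value $C$ and gradient $(\theta_i,-\beta_i)$. Since $p_i-p_{i+1}=C\delta_i$, the tangent inequalities at consecutive points give
$$\theta_i\delta_i\le\beta_i\delta_{i+1},\qquad \beta_{i+1}\delta_{i+1}\le\theta_{i+1}\delta_i\qquad(1\le i<m).$$
So $\delta_{i+1}\asymp\delta_i$. Also $\lambda_i\theta_i\delta_i$ is nondecreasing and $\lambda_i\beta_i\delta_i$ is nonincreasing, whence $\lambda_i\delta_i\asymp\lambda_1\delta_1$.

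Next, $\eta+x^2\asymp\delta_i$ throughout $[x_i,x_{i-1}]$. This holds at both endpoints, so only an interval containing $0$ needs attention. For that interval,
$$\Bigl[\frac1{g(a_*)}-\frac1{g(a_{i-1})}\Bigr]+\Bigl[\frac{a_*}{g(a_*)}-\frac{a_i}{g(a_i)}\Bigr]=\eta$$
with both brackets nonnegative. This gives $|x_i|\lesssim\eta$ and $\delta_i\asymp\eta$, as required. Each interval therefore contributes $\asymp1$ to $\int dx/(\eta+x^2)$.

Finitely many values of $m$ can be absorbed in the constants. For large $m$, the bound $m\eta\le\sum_i\delta_i\lesssim1$ makes $\eta$ small, so $-x_m\asymp x_0\asymp1$. Integrating over $[x_m,x_0]$ gives $m\asymp\eta^{-1/2}$. Integrating on either side of $x_i$ gives $r_i\asymp(\eta+x_i^2)^{-1/2}$. Thus $\delta_i\asymp r_i^{-2}$. Since $\lambda_0\asymp\lambda_1$, normalization yields $\lambda_i\asymp r_i^2/m^3$. ∎

### Proof of Theorem 1

Feed a code with independent fair bits. Put $D'=D-m+1$ and $\varepsilon=C_m-R$. Counting sink sequences gives $R\le\log(q+1)$.

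Call slot $\tau+i$ *step $\tau$* of node $i$ and of link $i$. Let $V_i(\tau)=(Y_{i+1}(1),\dots,Y_{i+1}(\tau+i))$. By causality, $V_i(\tau)$ is a function of $V_{i-1}(\tau)$, and hence of the first $\lfloor R\tau\rfloor$ bits. It determines $V_m(\tau)$, and hence the first $\lfloor R(\tau+m-D)\rfloor$ bits. So $L_i(\tau)=-\log P(V_i(\tau))$ always satisfies
$$L_i(\tau)=R\tau+O(D').\tag{11}$$

Divide the steps into windows of length $W=\lceil K'm^2D'^2\rceil$, with $K'$ chosen below. In a window $(\tau,\tau+W]$, let node $i$ send $k_i$ pulses, of which $k_i'$ are heard. Let $F_i$ be the number of steps of link $i$ in which node $i+1$ listens. Then $F_i=W-k_{i+1}+O(1)$. Define
$$u_i=k_i-Wp_i,\qquad Z_i=\theta_ik_i'+\beta_iF_i-L_i(\tau+W)+L_i(\tau),\qquad w_i=Z_i+\theta_i(k_i-k_i').$$

Let $P_i^*$ be the law of $V_i(\tau+W)$ obtained by keeping the true law of $V_i(\tau)$ and then feeding node $i+1$ independent $a_i$-symbols whenever it listens. Then $Z_i=\log(P/P_i^*)$. Hence $\mathbb EZ_i$ is a divergence, and $\mathbb E2^{-Z_i}\le1$. It follows that
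$$0\le\mathbb EZ_i\le\mathbb Ew_i,\qquad \mathbb E|w_i|\le\mathbb Ew_i+2.$$
By (2) and (11),
$$(\mathsf Gu)_i=w_i-\varepsilon W+O(D').\tag{12}$$
The error terms telescope, so their sum over any number of consecutive windows is still $O(D')$. Since $\langle\mathsf Gu\rangle=0$, the average of $\mathbb E\langle w\rangle$ over many windows tends to $\varepsilon W$. In particular $\varepsilon\ge0$.

Suppose $\varepsilon W<c_0\le1$, and pick a window with $\mathbb E\langle w\rangle\le c_0$. Call $j\ge1$ *central* if $r_j\ge m/4$. By Lemma 1, the central indices have total weight $\gtrsim1$. For such $j$ we have $\mu_j\gtrsim1/m$, and also $\mu_{j+1}\gtrsim1/m$ if $j<m$.

Now (3) and (12) give $\mathbb E|u_j|+\mathbb E|u_{j+1}|\lesssim mD'$. Also $\mathbb E(k_j-k_j')\le c_0/\mu_j\lesssim m$. So, for a constant $K$ independent of $K'$ and $c_0$, the event
$$|k_j'-Wp_j|\le KmD',\qquad |F_j-W(1-p_{j+1})|\le KmD'$$
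has probability at least $3/4$.

Under $P_j^*$, the heard symbols form an initial segment of an i.i.d. sequence of $a_j$-symbols. The event confines the number of pulses among the first $\lfloor W(1-p_{j+1})\rfloor\asymp W$ terms of that sequence to a fixed interval of length $O(mD')$. Its probability is therefore $O(mD'/\sqrt W)$, which is at most $1/4$ for large $K'$.

Pinsker's inequality gives $\mathbb EZ_j\ge1/2$ for every central $j$. Thus $\mathbb E\langle w\rangle\gtrsim1$, a contradiction if the constant $c_0$ is small enough. Hence $\varepsilon\ge c_0/W$. ∎

### A Tracking Lemma

**Lemma 2.** Let $0<v\le J^2$, $\ell\ge2$ and $B\ge K\ell^2J$, where $K$ is a large absolute constant. There is a rule that computes $c_t$ from $\xi_1,\dots,\xi_{t-1}$, always with $|c_t|\lesssim\ell^2v/B$, and has the following property. If the $\xi_t$ are martingale differences with $|\xi_t|\le J$ and conditional variances at most $v$, then
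$$\mathbb E\sum_{t\le T}c_t^2\lesssim\frac{Tv^2}{B^2},\qquad P\Bigl(\max_{t\le T}\Bigl|\sum_{s\le t}(\xi_s-c_s)\Bigr|\ge B\Bigr)\lesssim Te^{-\ell}.$$

*Proof:* Put $x_t=B^{-1}\sum_{s\le t}(\xi_s-c_s)$, $\varphi(x)=1/(1-x^2)$ and $V=e^\varphi$. With a constant $A$ chosen below, use $c_{t+1}=Av\varphi'(x_t)/B$. Stop when first $\varphi(x_t)\ge\ell$ or $|x_t|\ge1$, and use zero afterwards. Since $|\varphi'|\le2\varphi^2$, we have $|c_t|\le2A\ell^2v/B$. This is at most $\sqrt v$ if $K\ge2A$.

A step moves $x$ by at most $2/(K\ell^2)$. For large $K$, a step begun before stopping stays in $(-1,1)$ and changes $\varphi$ by at most $1$. We have $V''\lesssim\varphi^4V$ and $\varphi^4\lesssim1+\varphi'^2$. Taylor's formula therefore gives, with an absolute constant $A_0$,
$$\mathbb E[V(x_{t+1})-V(x_t)\mid\text{past}]\le\frac v{B^2}V(x_t)\Bigl(-A\varphi'(x_t)^2+A_0\bigl(1+\varphi'(x_t)^2\bigr)\Bigr).$$
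Take $A=2A_0+1$. Since $V$ is bounded where $|\varphi'|\le1$, the right side is at most $vB^{-2}(A_1-\varphi'(x_t)^2)$ for a constant $A_1$. Let $\tau$ be the minimum of $T$ and the stopping time. Summing gives
$$\mathbb EV(x_\tau)-V(0)+\frac v{B^2}\,\mathbb E\sum_{t<\tau}\varphi'(x_t)^2\le\frac{A_1Tv}{B^2}.$$
The first claim follows from $V\ge V(0)$, and the second from Markov's inequality. ∎

### Proof of Proposition 1

*1) Spatial scales.* Split $\{0,\dots,m\}$ recursively into left and right halves whose sizes differ by at most one. Let $I=I^-\cup I^+$ range over the $m$ intervals that are split. Let $h_I(L)$ be the $\lambda$-weighted mean of $L$ on $I^-$ minus that on $I^+$. Then
$$L=\langle L\rangle+\sum_Ih_I(L)\chi_I,\qquad \chi_I=\frac{\lambda(I^+)\mathbf 1_{I^-}-\lambda(I^-)\mathbf 1_{I^+}}{\lambda(I)}.\tag{13}$$
Each $\chi_I$ has mean zero, is bounded by $1$, and has total variation at most $2$. By (3), $(\mathsf G^{-1}\chi_I)_i$ vanishes unless $i-1,i\in I$. It is always $O(|I|)$, as one sees by taking the sum in (3) towards the nearer end of the cascade.

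Put $r_I=\max_{i\in I}r_i\in[|I|/2,m]$ and
$$\sigma_I^2=\frac1{|I|r_I^2}+\frac{|I|^2}{r_I^4},\qquad B_I=\frac{\Delta}{m^{1/4}r_I^{3/4}}\Bigl(|I|^{1/2}+\frac{|I|^2}{r_I}\Bigr)\ge\frac\Delta m.$$
We claim that
$$\sum_IB_I\lesssim\Delta,\qquad \sum_{I\ni i}\frac{|I|\sigma_I^2}{B_I}\lesssim\frac{m^{1/4}}{\Delta\,r_i^{5/4}}.\tag{14}$$
On a level where $|I|\asymp s$, the $j$th interval from the nearer end has $r_I\gtrsim js$. That level contributes $\lesssim\Delta(s^{-1/2}+(s/m)^{1/4})$ to the first sum. It contributes $\lesssim m^{1/4}\Delta^{-1}r_I^{-5/4}(s^{-1/2}+s/r_I)$ to the second, where $r_I\gtrsim\max(r_i,s)$. Summing over the geometric sequence of values of $s$ proves (14).

*2) The controller.* Put $\gamma=1/(3(q+1))$ and
$$a_i'(b)=a_i+\frac{n\alpha_i(b)}{\max(F_i(b),\gamma n)},\qquad 1\le i\le m,$$
with $\alpha(b)$ defined below. Suppressing $b$, let
$$\xi_i=k_i-F_ia_i',\qquad z_i=\theta_ik_i+\beta_iF_i-\iota_i,\qquad \bar z_i=F_i\,d(a_i'\|a_i),$$
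and $z_0=\bar z_0=0$. Then $z_i-\bar z_i=(\theta_i-\theta(a_i'))\xi_i$.

For $y\in\mathbb R^m$, let $u=\mathsf Sy$ solve $u_i+a_iu_{i+1}=y_i$ with $u_{m+1}=0$. Since $a_i\le1-3\gamma$, the map $\mathsf S$ is bounded in the maximum norm. The vectors
$$\zeta(b)=\mathsf G\mathsf S\xi(b)-z(b)+\bar z(b)$$
are martingale differences.

Group the packets into *frames* of $n$ packets. For each $I$, sum $h_I(\zeta(b))$ over each frame. Apply the rule of Lemma 2 separately to the sums of the odd frames and to those of the even frames. Use $B=B_I$, $J=K_4n^2$ and $v=K_4n^2\sigma_I^2$, with a large constant $K_4$. The condition on $B$ follows from (4).

Spread each correction evenly over its frame, and call the share of packet $b$ $c_I(b)$. With $\bar z(0)=0$, define $\alpha(b)$ by
$$n\,\mathsf G\mathsf S\alpha(b)=\bar z(b-1)-\langle\bar z(b-1)\rangle-\sum_Ic_I(b)\chi_I.\tag{15}$$
The right side has mean zero and depends only on earlier packets.

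*3) A deterministic bound.* We show by induction that
$$|\alpha_i(b)|\le\epsilon_0r_i^{-2}\tag{16}$$
for a small constant $\epsilon_0$. This bound ensures $a_m/2\le a_i'\le1-2\gamma$, and hence $\bar z_i\lesssim n\alpha_i^2$. Write $\|\alpha\|^2=\sum_i\lambda_i\alpha_i^2$. By (3), (15) and step 1,
$$|\alpha_i(b)|\lesssim\frac{m^3}{r_i^2}\|\alpha(b-1)\|^2+\frac1n\sum_{I\ni i}|I|\,|c_I(b)|.\tag{17}$$
The induction hypothesis gives $\|\alpha(b-1)\|^2\lesssim\epsilon_0^2/m^3$. Lemma 2 gives $|c_I(b)|\lesssim\ell^2n\sigma_I^2/B_I$ unconditionally. By (14), the right side of (17) is thus $\lesssim(\epsilon_0^2+\ell^2m/\Delta)r_i^{-2}$. This proves (16) for small $\epsilon_0$ and large $K_2$. In particular $|h_I(\zeta(b))|\lesssim n$, which justifies the choice of $J$.

*4) The variances.* For $i>m$ set $a_i=a_i'=k_i=\xi_i=0$ and $r_i=1$. For $1\le i<j$ let $\omega_{ij}=\sum_{l=i}^jr_l^{-2}\ge m^{-2}$. Lemma 1 and (16) give $|a_i'-a_j'|\lesssim\omega_{ij}$. Since $r_l\le(1+s)r_{l+s}$,
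$$\omega_{i+s,j+s}\le(1+s)^2\omega_{ij}.\tag{18}$$

Among all couplings of two real random variables, the quantile coupling minimizes the mean of every convex function of their difference [14, Sec. 2.2]. Compare it with the coupling of two binomials that uses a common uniform variable for each trial. Conditionally on the past, this gives
$$\mathbb E|k_i(b)-k_j(b)|\le n|a_i'-a_j'|+(1-2\gamma)\,|k_{i+1}(b-1)-k_{j+1}(b-1)|,$$
$$\mathbb E(\xi_i(b)-\xi_j(b))^2\le n|a_i'-a_j'|+|k_{i+1}(b-1)-k_{j+1}(b-1)|.$$

Let $b$ lie in frame $f$. For the rest of this step, condition on frames $1,\dots,f-2$, and let $\|\cdot\|_2$ be the conditional $L^2$ norm. To bound the last term of the second inequality, iterate the first one $n$ times or until packet $0$ is reached. The remainder is at most $n(1-2\gamma)^n\le n/m^2$. With (18), we obtain $\|\xi_i-\xi_j\|_2^2\lesssim n\omega_{ij}$.

Let $u=\mathsf S\xi(b)$, extended by zero. Then $\|u_i\|_2\lesssim\sqrt n$ and
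$$\|u_i-u_j\|_2\le\|\xi_i-\xi_j\|_2+|a_i-a_j|\,\|u_{j+1}\|_2+(1-3\gamma)\|u_{i+1}-u_{j+1}\|_2.$$
Since $|a_i-a_j|\lesssim\min(1,\omega_{ij})\le\sqrt{\omega_{ij}}$, another iteration gives
$$\|u_i-u_j\|_2\lesssim\sqrt{n\omega_{ij}}.\tag{19}$$

Both halves of $I$ have weight $\lambda(I^\pm)\gtrsim|I|r_I^2/m^3$. By telescoping, $h_I(\mathsf Gu)$ is a linear combination of the values of $u$ at $\min I$, $\min I^+$ and $\max I+1$, with coefficients $O(1/|I|)$. There are two cases.

- If $|I|>r_I/2$, its norm is $\lesssim\sqrt n/|I|\lesssim\sqrt n\,\sigma_I$.
- If $|I|\le r_I/2$, then $I$ avoids $0$ and $m$, and $r_i\asymp r_I$ on $I$. The three coefficients sum to $h_I\bigl((\theta_i-\beta_i)_i\bigr)=O(|I|/r_I^2)$. By (19), the norm is $\lesssim\sqrt n\,\bigl(|I|/r_I^2+|I|^{-1/2}/r_I\bigr)\lesssim\sqrt n\,\sigma_I$.

Finally, (16) gives $\|z_i-\bar z_i\|_2\lesssim\sqrt n\,r_i^{-2}$, so $\|h_I(z-\bar z)\|_2\lesssim\sqrt n\,r_I^{-2}\le\sqrt n\,\sigma_I$. Altogether $\|h_I(\zeta(b))\|_2^2\lesssim n\sigma_I^2$. Martingale differences are orthogonal, so the sum over frame $f$ has conditional mean zero and conditional variance at most $v$. The conclusions of Lemma 2 therefore hold for both parities.

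*5) The cost of control.* Take root mean squares in (17), over the randomness, over $b\le T$, and over $i$ with weights $\lambda_i$. The first term on the right has $\|\cdot\|$-norm
$$\lesssim m^{3/2}\|\alpha(b-1)\|^2\lesssim\epsilon_0\|\alpha(b-1)\|,$$
so it can be absorbed on the left. By Lemma 2, the root mean square of $c_I(b)$ is $\lesssim n\sigma_I^2/B_I$. Minkowski's inequality and (14) give
$$\frac1T\,\mathbb E\sum_{b\le T}\|\alpha(b)\|^2\lesssim\sum_i\frac{r_i^2}{m^3}\cdot\frac{m^{1/2}}{\Delta^2r_i^{5/2}}\lesssim\frac1{m^2\Delta^2}.$$
Since $nT\le2m^2\Delta^3$, the nonnegative sum $\sum_b\langle\bar z(b)\rangle$ has mean $O(\Delta)$. For the same reason, the martingale $\sum_b\langle z(b)-\bar z(b)\rangle$ has variance $O(\Delta)$. By the inequalities of Markov and Doob, with probability at least $0.9$,
$$\max_b\Bigl|\sum_{b'\le b}\langle z(b')\rangle\Bigr|\lesssim\Delta.\tag{20}$$

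*6) Conclusion.* Exclude three further events:

- Some $k(b)$ has conditional probability below $2^{-\ell}$. Every coordinate is monotone in $U_b$, so $k(b)$ takes at most $mn+1$ values given the past. This event has probability at most $T(mn+1)2^{-\ell}$.
- Some $k_i(b)$ exceeds $(1-\gamma)n$. By Hoeffding's inequality, this has probability at most $Tm\,e^{-2\gamma^2n}\le Tm2^{-\ell}$.
- One of the $2m$ tracked sums reaches its bound $B_I$. By Lemma 2, this has probability $O(Tm\,e^{-\ell})$.

Their total probability is $O(D^{-4})$. So, with probability at least $3/4$, none of them occurs and (20) holds. Then $F_i(b)\ge\gamma n$ throughout. Since $\iota_i\gtrsim F_i$, property (5) follows for large $K_1$.

Now put $u_i(b)=\sum_{b'\le b}(k_i(b')-np_i)$. Summing $k_i=a_iF_i+n\alpha_i+\xi_i$ and using (2) gives, coordinatewise,
$$u(b)=\mathsf S\sum_{b'\le b}\bigl(\xi(b')+n\alpha(b')\bigr)+O(n),\qquad \Phi(b)=\mathsf Gu(b)-\sum_{b'\le b}z(b')+O(n).$$
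Substituting (15) and expanding $\zeta$ by (13) yields
$$\Phi(b)=\sum_I\chi_I\sum_{b'\le b}\bigl(h_I(\zeta(b'))-c_I(b')\bigr)-\sum_{b'\le b}\langle z(b')\rangle+O(n).$$
The coefficient of $\chi_I$ consists of two tracked sums and one incomplete frame, so it is $O(B_I)$ for every $b$. The second term is the same on all links and obeys (20). Hence the left side of (6) is $\lesssim\sum_IB_I+\Delta+mn\lesssim\Delta$. ∎
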